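# Randomized Response Is Optimal among Feature-Oblivious Label Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no way of privatizing binary labels without seeing the features is substantially better for learning than flipping each label independently. Take any mechanism acting jointly on $m$ labels and any class of conditional label probabilities, bounded away from 0 and 1 if the mechanism is not differentially private. Give randomized response the same label inference advantage and a constant factor more examples. It then attains the same minimax square loss, up to a constant factor and the cost of estimating $O(\log^2 m)$ extra parameters. If the mechanism also sees a $K$-valued key for each example, this cost becomes $O(K\log^2 m)$ parameters, which is tight up to logarithmic factors. For high-dimensional linear classes, randomized response has the optimal leading constant at every privacy level. These results prove, for all such mechanisms at once, a phenomenon previously observed in experiments on label aggregation. They also show that the central and local models of feature-oblivious label differential privacy have essentially the same learning power.

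## 1 Introduction

In many learning systems the features and the labels belong to different parties. A publisher knows which advertisement was shown, while an advertiser knows whether a purchase followed. The party holding the labels must release something useful for training without exposing any individual label. It can flip labels at random, report sums over bags, let the bags overlap, add correlated noise, or apply an arbitrary code to the whole label vector. Which should it choose?

Differential privacy (DP) alone cannot decide, since many of these schemes are deterministic. Busa-Fekete, Dick, Gentile, Muñoz Medina, Smith and Swanberg [1] made them comparable by measuring how far a release moves the beliefs of an attacker who knows the features and the data distribution. In their experiments, randomized response (RR) did at least as well as random aggregation, with or without added noise, at equal advantage.

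Such experiments leave open whether a better mechanism exists, or whether the ranking changes on another learning problem. There is reason to suspect that it might. A mechanism acting on all labels can hide each label behind the randomness of the others. For example, the exact number of positive labels reveals almost nothing about a typical individual, yet it estimates the positive rate far better than RR does.

We prove that gains of this kind are confined to polylogarithmically many statistics. Beyond those, the information that a mechanism gives a learner is bounded by the information it gives an attacker, at the same exchange rate as for RR.

**Our contribution.**

(i) We compare every feature-oblivious mechanism with RR, for each hypothesis class and feature distribution separately (Theorem 3.1). We assume no convexity, smoothness or symmetry, and only an average-case bound on the advantage. The result covers both advantage measures of [1], the additive one under a density condition, and it covers mechanisms that see coarse keys.

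(ii) We derive this from an information inequality that holds for every prior (Theorem 3.2). It also gives the optimal rate for agnostic classification.

(iii) We obtain sharp constants in two settings. On linear classes, RR is optimal up to a factor $1+o(1)$ (Theorem 3.6). For every prior, RR with parameter $\varepsilon+O(\varepsilon^2)$ is as informative as any feature-oblivious central $\varepsilon$-DP mechanism, up to $O(\log^2m)$ nats (Theorem 3.7).

(iv) We quantify the loss from aggregation. At the 98th percentile of the multiplicative advantage, the criterion used in [1], large bags have at least $5.4$ times the risk of RR on those linear classes.

**Prior work.** Earlier optimality results concern per-label randomizers, a fixed aggregation scheme, or a particular statistical model under DP. Section 3.4 compares them with our results and credits the tools we use.

## 2 Preliminaries

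Let $m\ge2$. Features $\mathbf x=(x_1,\dots,x_m)$ are drawn i.i.d. from a distribution $P$ on $\mathcal X$. Given the features, the labels $y_i\in\{0,1\}$ are independent with means $\eta(x_i)$. We call $a=2\eta-1$ the *score*. The unknown $\eta$ belongs to a class $\mathcal H$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $C$ for universal constants. Logarithms are natural.

**Definition 2.1.** A *$K$-key mechanism* consists of a map $g:\mathcal X\to[K]$ and a randomized function
$$Z=\mathcal M\big(g(x_1),\dots,g(x_m);\,y_1,\dots,y_m\big)$$
with an arbitrary output space. When $K=1$, the mechanism is *feature-oblivious*.

Public randomness, such as an assignment to bags, is part of $Z$. Keys of probability zero are discarded. All four mechanisms evaluated in [1] are feature-oblivious, while aggregation by advertising campaign uses one key per campaign.

A mechanism is *$\varepsilon$-label DP* if changing one label changes the probability of any output event by a factor of at most $e^\varepsilon$. We write $\mathrm{RR}_{N,\varepsilon}$ for randomized response [2] on $N$ examples, which flips each label with probability $1/(1+e^\varepsilon)$. Put
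$$\rho_\varepsilon=\tanh(\varepsilon/2),\qquad 0<\varepsilon\le\infty .$$
Coded as $b_i\in\{-1,1\}$, the output of RR satisfies $\mathbb E[b_i\mid x_i]=\rho_\varepsilon a(x_i)$.

**Advantage measures.** Let $u_j$ and $v_j$ be the densities of $Z$ given $\mathbf x$ when $y_j$ is set to 0 and to 1, the other labels being drawn from $\eta$. They depend on $x_j$ only through its key. Following [1], the *multiplicative advantage* is the change in the attacker's log odds,
$$I_j=\log\frac{v_j(Z)}{u_j(Z)}.$$
The *additive advantage* $\operatorname{EAdv}(\mathcal M,\eta)$ [1, 3] is the best probability of guessing a uniformly chosen label from $(\mathbf x,Z)$, minus the best probability of guessing it from $\mathbf x$.

We treat both through a second moment. Define
$$w_j=\frac{u_j+v_j}{2},\qquad \lambda_j=\frac{v_j-u_j}{v_j+u_j},\qquad J_j(s)=\int\frac{w_j\lambda_j^2}{1+\lambda_js}.$$
Thus $\lambda_j(Z)=\tanh(I_j/2)$. For a target with prior $p=(1+s)/2$, the mean squared distance from prior to posterior is $4p^2(1-p)^2J_j(s)$.

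**Definition 2.2.** The *quadratic advantage* at range $\alpha$ is
$$Q_\alpha(\mathcal M,\mathcal H)=\sup_{\eta\in\mathcal H}\ \max_{\kappa\in[K]}\ \sup_{|s|\le\alpha}\ \frac1m\sum_{j=1}^m\mathbb E\big[J_j(s)\mid g(x_j)=\kappa\big].$$

For RR we have $Q_0=\rho_\varepsilon^2$. A small quadratic advantage is a weak requirement, since it permits a small fraction of the labels to be revealed exactly.

**Standing assumption.** Let $\alpha\in(0,1]$ bound the absolute value of all scores in $\mathcal H$. Let $\beta=1$, or $\beta=\rho_\varepsilon$ if $\mathcal M$ is known to be $\varepsilon$-label DP. We assume
$$\gamma:=1-\alpha\beta>0 .$$
So either the mechanism is DP and the class is arbitrary, or the labels retain some uncertainty and the mechanism is arbitrary. Since $|\lambda_j|\le\beta$, we have $Q_\alpha\le Q_0/\gamma$. Throughout,
$$L=C_0\,\frac K\gamma\,\log^2\frac m\gamma$$
for a sufficiently large universal constant $C_0$.

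**Learning from privatized labels.** The learner knows $P$, $\mathcal H$ and $\mathcal M$, and observes $(\mathbf x,Z)$. Its minimax excess square loss is
$$R(\mathcal M,\mathcal H)=\inf_{\hat\eta}\sup_{\eta\in\mathcal H}\mathbb E\|\hat\eta-\eta\|^2 .$$

## 3 Learning under a Bound on Label Inference

Our main result says that RR matches any mechanism once it has a comparable total quadratic advantage. Proofs are deferred to the appendices.

**Theorem 3.1.** *Under the standing assumption, let $P$, $\mathcal H$ and the $K$-key mechanism $\mathcal M$ on $m$ examples be arbitrary. If $N\rho_\varepsilon^2\ge352\,m\,Q_\alpha(\mathcal M,\mathcal H)$, then*
$$R(\mathrm{RR}_{N,\varepsilon},\mathcal H)\le272\,R(\mathcal M,\mathcal H)+\frac{528\,L}{N\rho_\varepsilon^2}.$$

The mechanism may be designed for the given class and feature distribution, whereas RR depends on neither. To read the last term, recall that RR has risk of order $d/(N\rho_\varepsilon^2)$ on a $d$-dimensional linear class. The term is therefore the price of $O(L)$ parameters. For fixed $K$ and $\gamma$, it is negligible once the effective dimension of the class is much larger than $\log^2m$.

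The theorem rests on the following inequality, in which $I(\cdot\,;\cdot)$ is mutual information.

**Theorem 3.2.** *Let $\eta$ be drawn from any prior on $\mathcal H$, and let $\bar\eta$ be any fixed function with $|2\bar\eta-1|\le\alpha$. Then*
$$I(\eta;\mathbf x,Z)\le2m\,Q_\alpha(\mathcal M,\mathcal H)\;\mathbb E\|\eta-\bar\eta\|^2+L .$$

For mechanisms that treat labels separately, this holds with $L=0$ by additivity of the Kullback–Leibler divergence. That argument fails for joint mechanisms. The total count has quadratic advantage $O(1/m)$, yet the divergence between its laws under $\eta\equiv0.4$ and $\eta\equiv0.6$ is $\Theta(m)$.

Our proof first gives the learner $O(\gamma^{-1}\log(m/\gamma))$ moments of the score for each key, at a cost of at most $L$ nats. It then moves the labels one at a time from a reference hypothesis to the unknown one. When the moments agree, each step costs no more than it would for a per-label mechanism with the same advantage.

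The inequality also applies to classification.

**Corollary 3.3.** *Take a class of classifiers of VC dimension $d\ge16L$. Let $P$ be uniform on a shattered set of size $d$, let $\mathcal H$ consist of all $\eta$ with values in $[1/4,3/4]$, and put $Q=Q_{1/2}(\mathcal M,\mathcal H)$. Every learner using $\mathcal M$ has, for some $\eta\in\mathcal H$, expected excess classification error at least*
$$\frac14\min\Big\{\frac12,\sqrt{\frac d{8mQ}}\Big\}.$$

This matches the standard $O\big(\sqrt{d/(m\rho_\varepsilon^2)}\big)$ guarantee of empirical risk minimization on RR labels.

### 3.1 Matching the Additive Attack Advantage

The additive advantage only registers posteriors that cross $1/2$. It controls the quadratic advantage when the priors are spread around that value.

**Corollary 3.4.** *Let $K=1$. Suppose that for every $\eta\in\mathcal H$ the score $a(x)$ has a density that is at most $p_1$ everywhere and at least $p_0>0$ on an interval $[-t,t]$, with $t>0$. Let $A=\sup_{\eta\in\mathcal H}\operatorname{EAdv}(\mathcal M,\eta)>0$, and choose $\varepsilon$ with $\rho_\varepsilon^2=2A/p_1$. Then RR has additive advantage at most $A$ on $\mathcal H$, and the conclusion of Theorem 3.1 holds for all*
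$$N\ge\frac{352\,p_1}{\gamma\,p_0\,t}\,m .$$

Some condition on the scores is needed to relate the two measures in this way. When $\eta\equiv1/2$, RR with additive advantage $A$ has $Q_0=4A^2$. Publishing a random fraction $2A$ of the labels has the same additive advantage but $Q_0=2A$.

### 3.2 Matching the Multiplicative Attack Advantage

Here no density condition is needed, and the increase in sample size is a universal constant.

**Corollary 3.5.** *Let $\varepsilon\le1$. Suppose that for all $\eta\in\mathcal H$, all $j$ and all keys $\kappa$,*
$$\mathbb P\big(|I_j|>\varepsilon\mid g(x_j)=\kappa\big)\le\gamma^2\varepsilon^2 .$$
*Then*
$$R(\mathrm{RR}_{Cm,\varepsilon},\mathcal H)\le C\,R(\mathcal M,\mathcal H)+\frac{CL}{m\varepsilon^2}.$$
*In particular, this holds with $L=O(K\log^2m)$ for every $K$-key $\varepsilon$-label DP mechanism and every class of $[0,1]$-valued functions.*

The mechanism $\mathcal M$ may rely on a trusted curator, on the attacker's uncertainty about the other labels, and on a positive failure probability. RR needs none of these relaxations.

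### 3.3 Sharp Constants

Let $f_1,\dots,f_d$ be orthonormal in $L^2(P)$, and put $B=\sup_x\sum_l|f_l(x)|$. For $0<\alpha\le1/2$, let $\mathcal H_\alpha$ consist of all $\eta$ whose score is a linear combination of the $f_l$ bounded in absolute value by $\alpha$.

**Theorem 3.6.** *Every $K$-key mechanism with $Q_0(\mathcal M,\mathcal H_\alpha)\le Q$ satisfies*
$$R(\mathcal M,\mathcal H_\alpha)\ge\frac d{4mQ}\left(1-C\Big(\alpha+\frac{B^2}{\alpha^2mQ}+\sqrt{\frac{K\log^2m}{d}}\Big)\right).$$
*RR with $\rho_\varepsilon^2=Q$ has risk at most $d/(4mQ)$ on $m$ examples, for every score in the span of the $f_l$.*

If $B^2=o(mQ)$ and $K\log^2m=o(d)$, we can let $\alpha\to0$ slowly, and the two bounds agree up to $1+o(1)$. The lower bound passes to any class containing $\mathcal H_\alpha$, including the full linear class. It applies with $Q=\rho_\varepsilon^2$ whenever the multiplicative advantage is at most $\varepsilon$, whether $\varepsilon$ is small or large.

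For DP mechanisms with small $\varepsilon$, we obtain a sharp comparison with no condition on the class. Write $R_\pi$ for the Bayes risk under a prior $\pi$.

**Theorem 3.7.** *Let $\mathcal M$ be a $K$-key $\varepsilon$-label DP mechanism with $\varepsilon\le1/2$. Define $\varepsilon'=\varepsilon+O(\varepsilon^2)$ by $\rho_{\varepsilon'}=\rho_\varepsilon(1-\rho_\varepsilon)^{-3/2}$. For every prior $\pi$ on $[0,1]$-valued functions,*
$$I(\eta;\mathbf x,Z)\le I\big(\eta;\mathbf x,\mathrm{RR}_{m,\varepsilon'}(\mathbf y)\big)+CK\log^2m .$$
*Moreover,*
$$R_\pi(\mathrm{RR}_{2m,\varepsilon'})\le\frac{2}{1-\rho_{\varepsilon'}^2}\,R_\pi(\mathcal M)+\frac{CK\log^2m}{m\varepsilon^2}.$$

### 3.4 Connection to prior work on label DP, aggregation, and two-party privacy

Kairouz, Oh and Viswanath [4] characterize optimal *local* mechanisms, among which RR is optimal for one bit. The feature-oblivious DP model is due to Ghazi et al. [5]. It allows joint processing of the labels, but the optimality theorems in [5, 6] concern randomizers applied to a single label. Rates under label DP are known for smoothness classes [7] and, in the local model, for convex optimization [8]. For aggregation, the bounds in [9, 10, 11] concern disjoint random bags.

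The closest lower bounds for joint mechanisms come from two-party DP. McGregor et al. [12] treat functions such as Hamming distance. Chakraborty, Auddy and Cai obtain minimax rates for correlation [13] and linear regression [14] on vertically partitioned data. These works also protect the features and allow interaction, which we do not. Our comparison holds separately for every hypothesis class, and it requires only an average advantage bound on that class. It therefore includes the mechanisms studied under noiseless privacy [15], which need not be DP.

Several of our tools are borrowed. Interpolating an entropy one component at a time follows Guerra and Toninelli [16] and Montanari [17], and the pair $(u_j,v_j)$ is the extrinsic channel of coding theory. Covering distributions through their first moments is familiar from mixture estimation [18]. The passage from local packing numbers to an estimator is due to Le Cam and Birgé [19, 20]. The proof of Theorem 3.6 uses a finite-noise version of Efroimovich's entropic Cramér–Rao bound (see [21]).

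## 4 Comparing Randomized Response with Aggregation

**Random bags.** Let $\mathcal M_{\rm LLP}$ release the label sums of disjoint bags of size $k$. For $\delta\in(0,1)$, let $z_\delta$ be the number that a standard Gaussian exceeds in absolute value with probability $\delta$.

**Corollary 4.1.** *Fix $\delta$. Let $k\to\infty$, with $\alpha\to0$, $B^2k=o(\alpha^2m)$ and $\log^2m=o(d)$. Suppose that $\mathcal M_{\rm LLP}$ satisfies $\mathbb P(|I_j|>\varepsilon)\le\delta$ throughout $\mathcal H_\alpha$. Then*
$$R(\mathcal M_{\rm LLP},\mathcal H_\alpha)\ge(1-o(1))\,z_\delta^2\,R(\mathrm{RR}_{m,\varepsilon},\mathcal H_\alpha).$$

For $\delta=0.02$ the factor is about $5.41$, and it grows like $2\log(1/\delta)$. The reason is that accuracy is limited by the second moment of $I_j$, while this audit reports a high quantile. RR has constant $|I_j|$ and loses nothing between the two. This agrees with the explanation that [1] draws from its prior-posterior plots.

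**Aggregation by key.** Suppose that the $K$ keys are equally likely and that $\eta$ depends only on the key. Releasing each key's label sum with Laplace noise of scale $1/\varepsilon$ is $\varepsilon$-label DP. Multiplying these sums by $K/m$ gives an estimator with risk at most
$$\frac Km+\frac{2K^2}{m^2\varepsilon^2}.$$
Now apply Theorem 3.6 to RR, viewed as a one-key mechanism, with $d=K$, $B=\sqrt K$ and a small constant $\alpha$. If $\log^2m\ll K\ll m\varepsilon^2$, then RR on $Cm$ examples has risk $\Omega(K/(m\varepsilon^2))$. As $\varepsilon\to0$, this exceeds the risk above by an unbounded factor. The additive term in Theorem 3.1 is therefore necessary up to logarithmic factors.

## 5 Discussion and Conclusions

For binary labels, improving substantially on RR requires access to the features. On the $d$-dimensional classes of Theorem 3.6, a mechanism needs $\Omega(d/\log^2m)$ keys to improve even the leading constant. With $d$ keys, it can sometimes improve the rate.

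Our results have limitations. They concern square loss, classification error and information, rather than the AUC reported in [1]. The learner in Theorem 3.1 uses the feature distribution and need not be computationally efficient, and the constants in that theorem are large. We do not know the right power of $\log m$ in the additive term. Larger label spaces, and interaction between the two parties, remain open.

## A Proofs for Section 3

We identify each hypothesis with its score. Priors are assumed to make $a(x)$ jointly measurable. We write $\mathbb E_\kappa$ for expectation over $x\sim P$ conditioned on $g(x)=\kappa$.

### A.1 Preliminary results

Fix the keys of all $m$ examples. The features are independent under this conditioning. Take densities with respect to the sum of the $2^m$ output laws of $\mathcal M$. This measure has mass $2^m$, and every mixture $q$ of the output laws has density at most 1. By Jensen's inequality, its entropy satisfies
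$$H(q)=-\int q\log q=\int q\,|\log q|\le m. \tag{1}$$

Let $F(s_1,\dots,s_m)$ be the density of $Z$ when the labels are independent with scores $s_i\in[-1,1]$. For every $j$,
$$F=w_j(1+\lambda_js_j),\qquad\int w_j=1,\qquad\int w_j\lambda_j=0,\qquad|\lambda_j|\le\beta, \tag{2}$$
where $w_j$ and $\lambda_j$ do not depend on $s_j$. For a DP mechanism, the last bound holds because $u_j$ and $v_j$ are mixtures, with the same weights, of output laws on neighboring inputs. Integrands are taken to be zero wherever their weight vanishes.

Set $\xi=\gamma^2/(10m^2)$, and fix a function $c:\mathcal X\to[-\alpha,\alpha]$.

**Lemma A.1.** *The class $\mathcal H$ can be partitioned into at most $e^{L-1}$ cells so that, for any $a,a'$ in one cell and any key $\kappa$,*
$$\sum_{t\ge1}\beta^t\Big(\big|\mathbb E_\kappa[a^t-a'^t]\big|+\big|\mathbb E_\kappa[(a-a')c^{t-1}]\big|\Big)\le\xi. \tag{3}$$

*Proof.* Let $T=\lceil\gamma^{-1}\log(8/(\gamma\xi))\rceil$. For $t\le T$ and $\kappa\in[K]$, the numbers $\alpha^{-t}\mathbb E_\kappa[a^t]$ and $\alpha^{-t}\mathbb E_\kappa[ac^{t-1}]$ lie in $[-1,1]$. Split this interval into pieces of length at most $\gamma\xi/4$, and group the hypotheses by the pieces containing these $2KT$ numbers.

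Since $\alpha\beta=1-\gamma$, the terms of (3) with $t\le T$ contribute at most $\xi/2$. The others contribute at most $4e^{-\gamma T}/\gamma\le\xi/2$. The logarithm of the number of cells is at most $2KT\log(1+8/(\gamma\xi))$, which is at most $L-1$ for large enough $C_0$. ∎

The advantage is only assumed small when all labels follow one hypothesis. The next lemma transfers the bound to datasets that combine two hypotheses from one cell.

**Lemma A.2.** *Fix the keys, an index $j$, and $|s|\le\alpha$. Let $a,a_0$ belong to one cell. The conditional expectation of $J_j(s)$ changes by at most $4m\xi/\gamma^2$ if any subset of the other labels is drawn from $a$ instead of $a_0$.*

*Proof.* Fix all scores except that of one example $i\ne j$, which we denote by $r$. By (2) applied to coordinate $i$, the density $F$ with $s_j=s$ equals $\omega(1+\nu r)$, where $\omega$ is a probability density and $|\nu|\le\beta$.

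The function $w_j\lambda_j=\partial F/\partial s_j$ is affine in $r$. Since $F\ge\gamma w_j$, its absolute value is at most $(\beta/\gamma)F$. Evaluating this bound at $r=\pm1$ shows that $w_j\lambda_j=\omega(b+b'r)$ with $|b|+|b'|\le2\beta/\gamma$. Hence
$$J_j(s)=\int\omega\,\frac{(b+b'r)^2}{1+\nu r}.$$
The power series of this function converges uniformly for $|r|\le\alpha$. For $t\ge1$, its coefficient of $r^t$ has absolute value at most
$$(2\beta/\gamma)^2\beta^{\max(t-2,0)}\le4\beta^t/\gamma^2 .$$
By (3), replacing $r=a_0(x_i)$ with $r=a(x_i)$ changes the expectation over $x_i$ by at most $4\xi/\gamma^2$. At most $m$ replacements are needed. ∎

### A.2 Proof of Theorem 3.2

Put $c=2\bar\eta-1$ and $Q=Q_\alpha(\mathcal M,\mathcal H)$. Revealing the cell of Lemma A.1 costs at most $L-1$ nats. It therefore suffices to prove, for a prior supported on one cell, that
$$I(a;Z\mid\mathbf x)\le\frac{mQ}2\,\mathbb E\|a-c\|^2+1. \tag{4}$$

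Fix $a_0$ in the cell. Let $Z_j$ be the output when labels $1,\dots,j$ are drawn from the random hypothesis $a$ and the others from $a_0$. We will show that
$$H(Z_m\mid\mathbf x)-H(Z_0\mid\mathbf x)\le\frac{mQ}2\|a_0-c\|^2+1. \tag{5}$$
Averaging over $a_0$ drawn from the prior turns the left side into $H(Z\mid\mathbf x)-H(Z\mid\mathbf x,a)$, which gives (4).

**One step.** Fix $j$ and $\mathbf x$. Let $w_a,\lambda_a$ be the functions in (2) when the scores are $a(x_i)$ for $i<j$ and $a_0(x_i)$ for $i>j$. Write $\langle\cdot\rangle$ for the average over the prior, and set
$$W=\langle w_a\rangle,\qquad\Lambda=\frac{\langle w_a\lambda_a\rangle}{W},\qquad G_s=W(1+\Lambda s).$$
These depend on $x_j$ only through its key $\kappa$, and $|\Lambda|\le\beta$. The densities of $Z_{j-1}$ and $Z_j$ given $\mathbf x$ are
$$q_{j-1}=G_{a_0(x_j)},\qquad q_j=q_{j-1}+\big\langle w_a\lambda_a\,(a-a_0)(x_j)\big\rangle .$$
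Gibbs' inequality gives $H(q_j)\le-\int q_j\log G_{c(x_j)}$, and so
$$H(q_j)-H(q_{j-1})\le\mathrm{KL}\big(G_{a_0(x_j)}\,\|\,G_{c(x_j)}\big)-\int(q_j-q_{j-1})\log G_{c(x_j)}. \tag{6}$$

**The second term of (6).** Expand
$$\log G_c=\log W-\sum_{t\ge1}\frac{(-\Lambda c)^t}{t}.$$
The series converges uniformly because $|\Lambda c|\le1-\gamma$. After averaging over $x_j$ given its key, the second term of (6) has absolute value at most
$$\int\Big\langle w_a\Big(\beta\,\big|\mathbb E_\kappa[a-a_0]\big|\,|\log W|+\sum_{t\ge1}\beta^{t+1}\big|\mathbb E_\kappa[(a-a_0)c^t]\big|\Big)\Big\rangle\le(m+1)\xi ,$$
by (1) and (3).

**The first term of (6).** The function $s\mapsto\mathrm{KL}(G_s\|G_c)$ and its derivative vanish at $s=c$. By Cauchy–Schwarz, its second derivative satisfies
$$\int\frac{\langle w_a\lambda_a\rangle^2}{\langle w_a(1+\lambda_as)\rangle}\le\Big\langle\int\frac{w_a\lambda_a^2}{1+\lambda_as}\Big\rangle .$$
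Let $Q_{j,\kappa}(s)=\mathbb E[J_j(s)\mid g(x_j)=\kappa]$, computed under $a_0$. By Lemma A.2, the expectation of the right side over the features other than $x_j$ is at most $Q_{j,\kappa}(s)+4m\xi/\gamma^2$.

Put $s_\tau=c+\tau(a_0-c)$, which takes values in $[-\alpha,\alpha]$ for $0\le\tau\le1$. Taylor's formula and $(a_0-c)^2\le4$ bound the expectation of the first term of (6) by
$$\mathbb E_x\Big[(a_0-c)^2(x)\int_0^1(1-\tau)\,Q_{j,g(x)}\big(s_\tau(x)\big)\,d\tau\Big]+\frac{8m\xi}{\gamma^2}.$$

**Summing the steps.** By definition, $\sum_jQ_{j,\kappa}(s)\le mQ$ for every $\kappa$ and $|s|\le\alpha$. The main terms therefore sum to at most $\frac{mQ}2\|a_0-c\|^2$. The errors sum to at most
$$m(m+1)\xi+8m^2\xi/\gamma^2\le1 .$$
This proves (5). ∎

### A.3 Proof of Theorem 3.1

Write $R=R(\mathcal M,\mathcal H)$, $Q=Q_\alpha(\mathcal M,\mathcal H)$, $\rho=\rho_\varepsilon$ and $n=N\rho^2$. Fix $r>0$ with $r^2>8R$. We first use the learner for $\mathcal M$ to bound the local packing numbers of $\mathcal H$, and then build a learner for RR.

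**Packing numbers.** Let $\Theta\subseteq\mathcal H$ be a finite set with pairwise distances at least $r$, contained in a ball of radius $s$ around some $\bar\eta\in\mathcal H$. By Markov's inequality, some learner using $\mathcal M$ has error less than $r/2$ with probability at least $1/2$. Rounding its output identifies a uniform element of $\Theta$ with at least that probability. Fano's inequality and Theorem 3.2 give
$$\log|\Theta|\le2I(\eta;\mathbf x,Z)+2\log2\le4mQs^2+4L. \tag{7}$$
Since $\mathcal H$ has diameter at most 1, it has a finite maximal $r$-separated subset $\mathcal N$. Every element of $\mathcal H$ is within distance $r$ of $\mathcal N$.

**The learner.** Given RR examples $(x_i,b_i)$, choose $\hat\eta\in\mathcal N$ whose score $a'$ minimizes
$$\|a'\|^2-\frac2{N\rho}\sum_{i=1}^Nb_i\,a'(x_i).$$
Let $\eta$ be the true hypothesis, and let $\eta_*\in\mathcal N$ be within distance $r$ of it. Consider $\eta'\in\mathcal N$ at distance $s\ge4r$ from $\eta_*$. Put $\Delta=a'-a_*$ and $U=N^{-1}\sum_ib_i\Delta(x_i)$, so that $\|\Delta\|=2s$ and $\mathbb EU=\rho\,\mathbb E[a\Delta]$. If the learner selects $\eta'$, then
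$$U-\mathbb EU\ge\frac\rho2\Big(\|\Delta\|^2-2\,\mathbb E[(a-a_*)\Delta]\Big)\ge\frac\rho4\|\Delta\|^2 .$$
Each summand $b_i\Delta(x_i)$ has variance at most $\|\Delta\|^2$ and deviates from its mean by at most 4. By Bernstein's inequality, this event has probability at most
$$\exp\big(-3n\|\Delta\|^2/128\big)\le\exp(-ns^2/11).$$

**Union bound.** Let $s^2\ge s_0^2:=\max\{16r^2,176L/n\}$. Apply (7) to the points of $\mathcal N$ whose distance from $\eta_*$ lies in $[2^ls,2^{l+1}s)$. Using $n\ge352mQ$, we get
$$\mathbb P(\|\hat\eta-\eta_*\|\ge s)\le\sum_{l\ge0}\exp\Big(4L+4^ls^2\big(16mQ-\tfrac n{11}\big)\Big)\le\sum_{l\ge0}e^{-4^lns^2/44}\le2e^{-ns^2/44}.$$
Integrating gives $\mathbb E\|\hat\eta-\eta_*\|^2\le s_0^2+88/n$. Since $L\ge1$,
$$\mathbb E\|\hat\eta-\eta\|^2\le2r^2+2s_0^2+176/n\le34r^2+528L/n .$$
Let $r^2$ decrease to $8R$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 3.3.* Let $\tau=\min\{1/2,\sqrt{d/(8mQ)}\}$. Give the shattered points independent uniform scores $\pm\tau$. Theorem 3.2 with $\bar\eta\equiv1/2$ gives
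$$I(\eta;\mathbf x,Z)\le mQ\tau^2/2+L\le d/8 .$$
Suppose a learner got at most a quarter of the signs wrong in expectation. Fano's inequality for each sign and concavity of the binary entropy $h_2$ would give $I\ge d(\log2-h_2(1/4))>d/8$, a contradiction. Each wrong sign contributes $\tau/d$ to the excess error. ∎

*Proof of Corollary 3.4.* Fix $\mathbf x$ and $j$, and write $s=a(x_j)$. The informed attacker succeeds with probability $\frac12+\frac12\int w_j|s+\lambda_j|$, and the uninformed one with probability $\frac12+\frac12|s|$. Since $\int w_j\lambda_j=0$, for $s\ne0$ the difference is
$$\frac12\int w_j\big(|s+\lambda_j|-|s|-\operatorname{sgn}(s)\lambda_j\big)=\int w_j\,(|\lambda_j|-|s|)_+\,\mathbf 1\{s\lambda_j<0\}.$$
As $K=1$, the score $s$ is independent of the functions $w_j,\lambda_j$. For fixed $|\lambda|\le1$, the expectation of $(|\lambda|-|s|)_+\mathbf 1\{s\lambda<0\}$ lies between $p_0t\lambda^2/2$ and $p_1\lambda^2/2$. Every feature-oblivious mechanism therefore satisfies
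$$\frac{p_0t}2\,Q_0\le\sup_{\eta\in\mathcal H}\operatorname{EAdv}\le\frac{p_1}2\,Q_0 .$$
Since $Q_0\le1$, the upper bound shows that $2A/p_1\le1$. It also shows that the chosen RR has additive advantage at most $A$. The lower bound gives $Q_\alpha(\mathcal M,\mathcal H)\le\rho_\varepsilon^2\,p_1/(\gamma p_0t)$. Apply Theorem 3.1. ∎

*Proof of Corollary 3.5.* The density of $Z$ given $\mathbf x$ is at least $\gamma w_j$. Split the integral defining $J_j(s)$ according to whether $|\lambda_j|\le\rho_\varepsilon$. For $|s|\le\alpha$, this gives
$$J_j(s)\le\frac{\rho_\varepsilon^2}{1-\rho_\varepsilon}+\frac1{\gamma^2}\,\mathbb P(|I_j|>\varepsilon\mid\mathbf x).$$
Hence $Q_\alpha\le2\rho_\varepsilon^2+\varepsilon^2\le7\rho_\varepsilon^2$, and Theorem 3.1 applies. For a DP mechanism, take $\alpha=1$ and $\gamma=1-\rho_\varepsilon\ge1/2$. ∎

## B Proofs for Sections 3.3 and 4

### B.1 Proof of Theorem 3.6

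We use two standard facts about differential entropy $h$ [22, Ch. 17]. Let $V\in\mathbb R^d$ have finite differential entropy, and let $V'$ be $V$ plus independent $\mathcal N(0,\sigma^2I_d)$ noise.

- If the covariance of $V$ has trace $dv$, then $h(V')-h(V)\ge\frac d2\log(1+\sigma^2/v)$. This is the entropy power inequality combined with the Gaussian maximum entropy bound.
- If the coordinates of $V$ are independent, each with Fisher information $J_\pi$, then $h(V')-h(V)\le d\sigma^2J_\pi/2$. This follows from de Bruijn's identity, since convolution does not increase Fisher information.

**Lower bound.** Take $\beta=1$, so that $\gamma=1-\alpha\ge1/2$ and $Q_\alpha\le Q/(1-\alpha)$. Let $a=\sum_l\theta_lf_l$, where the $\theta_l$ are independent with density
$$\frac B\alpha\cos^2\Big(\frac{\pi B\theta_l}{2\alpha}\Big)\quad\text{on }[-\alpha/B,\alpha/B].$$
This prior is supported on $\mathcal H_\alpha$ and has $J_\pi=\pi^2B^2/\alpha^2$. Write $D=(\mathbf x,Z)$, and let $\theta'$ be $\theta$ plus independent $\mathcal N(0,\sigma^2I_d)$ noise.

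Apply Theorem 3.2 to the law of $\theta$ given $\theta'$, with $\bar\eta$ the conditional mean. The trace of the conditional covariance is at most $d\sigma^2$ on average, so
$$I(\theta;D\mid\theta')\le\frac{mQ}{1-\alpha}\cdot\frac{d\sigma^2}2+L .$$

Let $\bar v=d^{-1}\,\mathbb E\|\theta-\mathbb E[\theta\mid D]\|_2^2$. Since $\theta'$ and $D$ are independent given $\theta$,
$$\begin{aligned}I(\theta;D\mid\theta')&=\big[h(\theta'\mid D)-h(\theta\mid D)\big]-\big[h(\theta')-h(\theta)\big]\\&\ge\frac d2\log\Big(1+\frac{\sigma^2}{\bar v}\Big)-\frac{d\sigma^2J_\pi}2 .\end{aligned}$$
Here we applied the first fact to each posterior and used the convexity of $v\mapsto\log(1+\sigma^2/v)$. The entropies are finite because $I(\theta;D)\le m$.

Put $J=mQ/(1-\alpha)+J_\pi$, $\tau=\sqrt{L/d}$ and $\sigma^2=\tau/J$. We may assume $\tau\le1$, as the claim is otherwise vacuous. The two bounds give $\log(1+\sigma^2/\bar v)\le\tau+2\tau^2$, so
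$$\frac1{\bar v}\le J\,\frac{e^{\tau+2\tau^2}-1}{\tau}\le J(1+C\tau).$$
By orthonormality, the Bayes risk for $\eta$ is $d\bar v/4$. Substituting $J$ and $\tau$ proves the lower bound.

**Upper bound.** The estimator $\hat\theta_l=(m\rho_\varepsilon)^{-1}\sum_ib_if_l(x_i)$ is unbiased and has variance at most $1/(m\rho_\varepsilon^2)$. The resulting risk for $\eta$ is at most $d/(4m\rho_\varepsilon^2)$. ∎

### B.2 Proof of Theorem 3.7

**Lemma B.1.** *If $s_1,\dots,s_t\in[-1,1]$ have mean $\bar s$, then*
$$\Big|\frac1t\sum_ls_l^t-\prod_ls_l\Big|\le(t-1)\sum_l(s_l-\bar s)^2 .$$

*Proof.* Put $e_l=s_l-\bar s$ and
$$f(\tau)=\frac1t\sum_l(\bar s+\tau e_l)^t-\prod_l(\bar s+\tau e_l).$$
Then $f(0)=f'(0)=0$. On $[0,1]$,
$$|f''|\le(t-1)\sum_le_l^2+\sum_{l\ne l'}|e_le_{l'}|\le2(t-1)\sum_le_l^2 .$$
Taylor's theorem gives the claim. ∎

Write $\rho=\rho_\varepsilon$ and $\rho'=\rho_{\varepsilon'}$. Apply Lemma A.1 with $\alpha=1$, $\beta=\rho$ and $c=0$. Revealing the cell costs $O(K\log^2m)$ nats. Conditioning on the cell cannot increase the information in the RR data, because the cell is a function of $a$. It is therefore enough to prove the first inequality, with additive error 1, for a prior on one cell.

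**The interpolation.** Fix $a_0$ in the cell and define $Z_j$ as in Section A.2. For each $i$, draw a fresh feature $x_i'$ from $P$ conditioned on having the key of $x_i$. Let $T_i$ consist of $x_i'$ and an $\varepsilon'$-RR label generated from $a$. Then $(T_1,\dots,T_m)$ is distributed as an RR dataset. With $T_{>j}=(T_{j+1},\dots,T_m)$, define
$$\Psi_j=H(Z_j\mid\mathbf x,T_{>j})+I(a;T_{>j}\mid\mathbf x).$$
We have $\Psi_m=H(Z\mid\mathbf x)$ and $\Psi_0=H(Z_0\mid\mathbf x)+I(a;T_1,\dots,T_m)$. By averaging over $a_0$ as before, it suffices to show that $\Psi_j-\Psi_{j-1}\le(m+1)\xi$.

The variables $T_j$ and $Z_{j-1}$ are independent given $(a,\mathbf x,T_{>j})$. The chain rule therefore gives
$$\Psi_j-\Psi_{j-1}=\big[H(Z_j\mid\mathbf x,T_{>j})-H(Z_{j-1}\mid\mathbf x,T_{>j})\big]-I(a;T_j\mid Z_{j-1},\mathbf x,T_{>j}). \tag{8}$$

Condition on $T_{>j}$, on the features other than $x_j$, and on the key $\kappa$ of $x_j$. Let $\langle\cdot\rangle$ now average over the resulting posterior of $a$, and define $w_a,\lambda_a,W$ as in Section A.2. For an output $z$, let $\langle\cdot\rangle_z$ be this average reweighted by $w_a(z)/W(z)$. Put
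$$V_z=\mathbb E_\kappa\big\langle(a-\langle a\rangle_z)^2\big\rangle_z .$$

**The entropy difference.** The densities of $Z_j$ and $Z_{j-1}$ are
$$W\big(1+\langle\lambda_a\,a(x_j)\rangle_z\big)\qquad\text{and}\qquad W\big(1+\langle\lambda_a\rangle_z\,a_0(x_j)\big).$$
A probability density $W(1+u)$ has entropy $-\int W(1+u)\log W-\int W\varphi(u)$, where
$$\varphi(u)=(1+u)\log(1+u)-u=\sum_{t\ge2}\frac{(-u)^t}{t(t-1)}.$$
After averaging over $x_j$, the terms containing $\log W$ differ by at most $m\xi$, by (1) and (3). The rest of the entropy difference is
$$\int W\sum_{t\ge2}\frac{(-1)^t}{t(t-1)}\Big\langle\lambda_{a^{(1)}}\cdots\lambda_{a^{(t)}}\,\mathbb E_\kappa\big[a_0^t-a^{(1)}\cdots a^{(t)}\big]\Big\rangle_z ,$$
where the $a^{(l)}$ are independent draws from $\langle\cdot\rangle_z$.

By (3), replacing $a_0^t$ with $t^{-1}\sum_l(a^{(l)})^t$ changes this expression by at most $\xi$. The expected sum of squared deviations of $t$ independent draws from their sample mean is $(t-1)V_z$. By Lemma B.1, the $t$-th term then has absolute value at most
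$$\frac{t-1}{t}\,\rho^tV_z\le\frac{t-1}2\,\rho^tV_z .$$
Summing over $t$, the conditional entropy difference is at most
$$(m+1)\xi+\frac{\rho^2}{2(1-\rho)^2}\int WV_z. \tag{9}$$

**The information term.** Given $x_j$ as well, let $\tilde a$ be the posterior mean after observing $Z_{j-1}=z$. By Pinsker's inequality, the information in (8) is at least
$$\frac{\rho'^2}2\int\Big\langle w_a\big(1+\lambda_aa_0(x_j)\big)\,\mathbb E_\kappa(a-\tilde a)^2\Big\rangle\ge\frac{\rho'^2(1-\rho)}2\int WV_z .$$
The last step uses $1+\lambda_aa_0\ge1-\rho$ and the fact that the mean minimizes squared deviation. Since $\rho'^2(1-\rho)=\rho^2/(1-\rho)^2$, this cancels the second term of (9). The first inequality of the theorem follows.

**Bayes risk.** Let $S_t$ be the first $t$ examples of an $\varepsilon'$-RR dataset that is independent of $D=(\mathbf x,Z)$ given $\eta$. The divergence between two $\pm1$ variables with means $p,q\in[-\rho',\rho']$ lies between $(p-q)^2/2$ and $(p-q)^2/(2(1-\rho'^2))$. Using posterior means as predictions, we obtain
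$$I(\eta;S_{2m})-I(\eta;S_m)\ge2m\rho'^2R_\pi(\mathrm{RR}_{2m,\varepsilon'}),\qquad I(\eta;S_{2m}\mid D)\le\frac{4m\rho'^2}{1-\rho'^2}R_\pi(\mathcal M).$$
The first bound uses the chain rule and the fact that the Bayes risk decreases with the sample size. Finally,
$$I(\eta;S_{2m})\le I(\eta;D)+I(\eta;S_{2m}\mid D)\le I(\eta;S_m)+CK\log^2m+I(\eta;S_{2m}\mid D).$$
Combining these bounds and dividing by $2m\rho'^2$ completes the proof. ∎

### B.3 Proof of Corollary 4.1

A label whose score lies in $[-\alpha,\alpha]$ can be generated by tossing a fair coin with probability $1-\alpha$ and a suitably biased coin otherwise. Condition on which of the other $k-1$ labels in the target's bag use fair coins, and on the values of the rest.

Suppose that $\ell$ of them use fair coins. Then $\lambda_j=2S/(\ell+1)-1$, where $S$ has the $\mathrm{Bin}(\ell+1,1/2)$ law under $w_j$. So the conditional value of $J_j(0)$ is $1/(\ell+1)$. The functional
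$$J_j(0)=\int\frac{(v_j-u_j)^2}{2(u_j+v_j)}$$
is jointly convex in $(u_j,v_j)$. Since $\ell\sim\mathrm{Bin}(k-1,1-\alpha)$, it follows that
$$Q_0(\mathcal M_{\rm LLP},\mathcal H_\alpha)\le\mathbb E\frac1{\ell+1}\le\frac1{(1-\alpha)k}.$$
Theorem 3.6 now gives $R(\mathcal M_{\rm LLP},\mathcal H_\alpha)\ge(1-o(1))\,dk/(4m)$.

At $\eta\equiv1/2$, the variable $\sqrt k\,\lambda_j(Z)$ converges in law to a standard Gaussian. The hypothesis therefore forces $\rho_\varepsilon\ge(1-o(1))z_\delta/\sqrt k$. By Theorem 3.6 again, RR has risk at most $(1+o(1))\,dk/(4mz_\delta^2)$. ∎
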